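\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Double Descent of Maximum Likelihood Estimation in the Random Coefficients Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the random coefficients model $Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di}$ the likelihood of the joint density of the coefficients is unbounded. In practice it is maximized on a grid, with or without a Tikhonov penalty. We show that consistency is not monotone in the mesh size. Without a penalty, the estimated distribution is weakly consistent if the number of cells per axis grows more slowly than $n/\log n$. It is inconsistent, for every Lipschitz density, if this number is of exact order $n/\log n$. It is consistent again on finer grids, up to $n\exp(o(\sqrt{\log n}))$ cells per axis. On these finer grids the estimator overfits completely: its likelihood diverges, and to leading order its fitted values do not depend on the responses. In the critical window we describe the limit by a concave variational problem. An $L^q$ penalty with vanishing parameter $\alpha$ does not remove the transition. It only replaces $\log n$ by $\min\{\log n,\log(1/\alpha)\}$ in the critical order. The results hold in every dimension and allow bounded regressors.
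\end{abstract}

\section{Introduction}

Random coefficients describe a population whose members respond differently to the same covariates. The linear model is
\begin{equation}\label{eq:model}
Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di}=\beta_i\cdot X_i,\qquad i=1,\ldots,n,
\end{equation}
with $d\ge1$ and $X_i=(1,X_{1i},\ldots,X_{di})$. The pairs $(\beta_i,X_i)$ are i.i.d., $\beta_i$ is independent of $X_i$, and only $(X_i,Y_i)$ is recorded. Each observation thus confines $\beta_i$ to a hyperplane. We want to recover the law $\mu_\beta$ of $\beta_i$, whose density is denoted by $f_\beta$.

\citet{DMR} propose to maximize the log-likelihood minus a convex penalty $\alpha\calR(f)$, and they compute the maximizer on a regular grid. They motivate the penalty by the overfitting of the plain likelihood, which on a grid moves all mass into a few cells. Their theory concerns the problem without a grid. This leaves open when the estimator that is actually computed is consistent, and how much regularization the likelihood needs.

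The answer turns out not to be a single threshold. For $\alpha=0$, and for consistency in the weak topology, Theorem \ref{thm:main} gives the following picture.
\begin{center}
\begin{tabular}{ll}
\hline\hline
Cells per axis, $1/h\to\infty$ & Estimated distribution\\
\hline
$1/h\ll n/\log n$ & consistent\\
$1/h\asymp n/\log n$ & inconsistent\\
$n/\log n\ll 1/h\le n\,e^{o(\sqrt{\log n})}$ & consistent\\
\hline
\end{tabular}
\end{center}
Each line holds for every Lipschitz density supported in the domain of the grid, and for every design with a bounded density and a moment of some positive order. For instance, $n/\log n$ cells per axis always give a wrong limit, while $n$ cells per axis always give the right one. The same table holds with a squared $L^2$ penalty and $\alpha=n^{-c}$, for any $c>0$. The first line is the expected one and has a short proof. The second and third lines are the contribution of this paper.

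Nonparametric work on model \eqref{eq:model} goes back to \citet{BH} and \citet{BFH}. Rates under various designs are given by \citet{HKM}, \citet{HH}, \citet{HM} and \citet{GG}, for estimators that are not based on the likelihood. \citet{FV} connect the model with maximum likelihood in emission tomography. There, \citet{SM} use sieves to stabilize the maximizer, and \citet{PV} explain its spikes for a fixed set of detectors.

The consistency theory of \citet{KW} treats mixtures of a fixed dominated family, which \eqref{eq:model} is not. Grid estimators for such fixed families are studied by \citet{FKY}, \citet{HHO} and \citet{Mordant}. Closest to our problem are censoring models in which an observation confines the latent vector to a line. The nonparametric maximum likelihood estimator can be inconsistent in these models, and it is repaired by widening the lines to strips \citep{vdL,MW}. We are not aware of an earlier result that finds the critical width for a Radon likelihood, or that shows consistency returning below it. The terms double descent and benign overfitting come from regression \citep{Belkin,BLLT}. Here the peak lies at about $(n/\log n)^{d+1}$ parameters rather than at $n$, and no minimum norm rule is used to select a maximizer.

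Section \ref{sec:method} defines the estimator. Section \ref{sec:results} contains the assumptions and the results, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Method}\label{sec:method}

Put $D=d+1$, $\Theta_i=X_i/\|X_i\|$, $S_i=Y_i/\|X_i\|$ and $Z_i=(\Theta_i,S_i)$. Let $Q$ be the law of $\Theta$ and $P$ the law of $Z$. We write $Tf(\theta,s)$ for the integral of $f$ over the hyperplane $\{b:\theta\cdot b=s\}$, and we set
\[
g=Tf_\beta,\qquad T^*\chi(b)=\int\chi(\theta,\theta\cdot b)\,Q(d\theta).
\]
Then $g$ is the conditional density of $S$ given $\Theta$, and $\E\chi(Z)=\int T^*\chi\,d\mu_\beta$.

After a translation and a rescaling, the domain of the grid is $\Omega=[0,1]^D$. We divide it into $h^{-D}$ cubes with side $h$ and centres $b_j$. A \emph{step function} is a nonnegative function on $\Omega$ that is constant on each cell. Let $K_\theta$ be the density of the image of the uniform law on $[-\frac12,\frac12]^D$ under $b\mapsto\theta\cdot b$. If a step function $f$ has cell masses $w_j$, then for $z=(\theta,s)$
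\begin{equation}\label{eq:Tf}
Tf(z)=\frac1h\sum_jw_jK_\theta(x_j(z)),\qquad x_j(z)=\frac{s-\theta\cdot b_j}{h}.
\end{equation}
Fix $q>1$ and let $\calR(f)=\int f^q$. For $\alpha\ge0$ the estimator is any measurable choice
\begin{equation}\label{eq:est}
\hat f\in\argmax_{f\text{ step function},\ \int f=1}\Phi_n(f),\qquad
\Phi_n(f)=\frac1n\sum_{i=1}^n\log Tf(Z_i)-\alpha\calR(f).
\end{equation}
This is the finite volume discretization of the method of \citet{DMR} with an $L^q$ penalty. Let $\hat\mu$ be the law with density $\hat f$. We call $\hat\mu$ \emph{consistent} if $d_W(\hat\mu,\mu_\beta)\to0$ in probability. Here $d_W$ is the $1$-Wasserstein distance, which metrizes weak convergence on $\Omega$.

\section{Consistency}\label{sec:results}

\subsection{Assumptions}

The following assumptions are maintained throughout.

\begin{assump}\label{as:f}
The density $f_\beta$ is Lipschitz on $\R^D$ and vanishes outside $\Omega$.
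\end{assump}

\begin{assump}\label{as:X}
The vector $(X_{1i},\ldots,X_{di})$ has a bounded density, and $\E\|X_i\|^{\eps_0}<\infty$ for some $\eps_0>0$.
\end{assump}

Uniform, Gaussian and Cauchy regressors are all admitted. For $d=1$ and a standard Cauchy regressor the direction $\Theta$ is uniform on a half circle, which is the idealized model of planar emission tomography with individually recorded events. The support of $f_\beta$ need not be known or connected.

We first record that the grid is an essential part of the estimator, even when $\alpha>0$.

\begin{thm}\label{thm:collapse}
Let $0<\alpha\le1$. Almost surely, $\Phi_n$ is unbounded above on the set of all densities on $\Omega$, and
\[
\|\hat f-\one_\Omega\|_{L^1}\le C_{d,q}\big((nh)^{q-1}/\alpha\big)^{1/q}.
\]
\end{thm}

So for fixed data the penalized estimator tends to the uniform density as $h\to0$. Any consistency theorem must restrict the mesh from below.

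\subsection{Consistency Results}

From now on $h=h_n\to0$ and $\alpha=\alpha_n\to0$ are deterministic, and $\alpha_n=0$ is allowed. With $\log(1/0)=\infty$, define
\begin{equation}\label{eq:kappa}
L_n=\min\Big\{d\log n,\ \frac{\log(1/\alpha_n)}{q-1}\Big\},\qquad \kappa_n=\frac{L_n}{nh_n}.
\end{equation}
The expected number of hyperplanes through a cell is of order $nh_n$. The maximization can exploit cells whose pattern of hyperplanes has probability as small as $e^{-L_n}$. The ratio $\kappa_n$ decides the outcome.

\begin{thm}\label{thm:main}
The following holds for every choice of the maximizer in \eqref{eq:est}.
\begin{enumerate}
\item[(a)] If $\kappa_n\to0$, then $\hat\mu$ is consistent.
\item[(b)] If $\kappa_n\to\kappa\in(0,\infty)$, then $\PP(d_W(\hat\mu,\mu_\beta)\ge c)\to1$ for some $c>0$.
\item[(c)] If $\kappa_n\to\infty$ and $\log\kappa_n=o(\sqrt{L_n})$, then $\hat\mu$ is consistent.
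\end{enumerate}
In particular, if $\log_+\kappa_n=o(\sqrt{L_n})$, then $\hat\mu$ is consistent if and only if $(\kappa_n)$ has no accumulation point in $(0,\infty)$.
\end{thm}

Values of $\kappa_n$ of order one arise on ordinary grids. For $d=1$, $n=500$ and $\alpha=0$, the $19\times19$ grid of \citet{DMR} has $\kappa_n\approx0.24$, and an $80\times80$ grid has $\kappa_n\approx1$.

Next we describe the limit in case (b). Let $\calC$ be the set of bounded measurable functions $\chi(\theta,s)$ that are Lipschitz in $s$, uniformly in $\theta$. Put $\calY=\{e^\chi:\chi\in\calC\}$ and $\Lambda_\theta(w)=\int(e^{wK_\theta(x)}-1)\,dx$. For $y\in\calY$ and a probability measure $\mu$ on $\Omega$ define
\begin{gather*}
A_b(y)=\int\Lambda_\theta\big(y(\theta,\theta\cdot b)\big)\,g(\theta,\theta\cdot b)\,Q(d\theta),\qquad
M_b(y)=\inf_{t>0}\frac{\kappa+A_b(ty)}{t},\\
V_\kappa(\mu)=\inf_{y\in\calY}\Big\{-\E\log y(Z)+\int M_b(y)\,\mu(db)-1\Big\}.
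\end{gather*}
For $\kappa=0$ we would have $M_b(y)=T^*(yg)(b)$, and $V_0$ would be the dual form of the expected log-likelihood.

\begin{thm}\label{thm:critical}
Let $\kappa_n\to\kappa\in(0,\infty)$. The functional $V_\kappa$ is concave and upper semi-continuous. Its set of maximizers $\calM_\kappa$ satisfies
\[
\Phi_n(\hat f)\to\max V_\kappa\quad\text{and}\quad d_W(\hat\mu,\calM_\kappa)\to0\quad\text{in probability}.
\]
Moreover, $\mu_\beta\notin\calM_\kappa$.
\end{thm}

Since $\calM_\kappa$ is convex and compact, some polynomial separates it from $\mu_\beta$. The error in case (b) is therefore a systematic bias in a fixed combination of moments. Smoothing $\hat f$ with a vanishing bandwidth does not remove it.

The last theorem shows that consistency in case (c) is not due to a weakening of the overfitting.

\begin{thm}\label{thm:overfit}
In cases (b) and (c), $\|\hat f-f_\beta\|_{L^1}\to2$ in probability. In case (c), $\Phi_n(\hat f)=\log(\kappa_n/\log\kappa_n)+O_P(1)$, and for every $\eps>0$ the proportion of indices $i$ with
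\[
\Big|\frac{\log\kappa_n}{\kappa_n}\,\frac{T\hat f(Z_i)}{K_{\Theta_i}(0)}-1\Big|>\eps
\]
tends to zero in probability.
\end{thm}

The following heuristic, which is not used in the proofs, explains case (c). The maximizer groups the hyperplanes into bundles that cross a common cell by accident, and it makes the bundles as large as possible. A grouping induces a joint law of the location of the cell and the direction of the hyperplane. For a given bundle size, the logarithmic probability of the accidents depends on this law only through the mutual information between location and direction. The largest bundles are thus available when the two are independent. But independence is the identifying assumption of model \eqref{eq:model}, and it forces the locations to have the law $\mu_\beta$. This effect enters the log-likelihood only at order $1/\log\kappa_n$, so the proof must determine the maximum to that precision.

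\section{Conclusion}\label{sec:conclusion}

Maximum likelihood in the random coefficients model needs no penalty to estimate the distribution of the coefficients consistently, even with bounded regressors and far more cells than observations. It fails for every admissible density and design when $nh$ is comparable to $L_n$, and it recovers on finer grids.

We do not claim fast convergence in case (c), and the practical advice is to keep $\kappa_n$ small. We have not treated Sobolev or entropy penalties, data-driven choices of $\alpha$, or the grids between Theorem \ref{thm:main}(c) and the collapse in Theorem \ref{thm:collapse}. We conjecture a further transition at $\log\kappa_n\asymp\sqrt{L_n}$, where one more hyperplane per bundle changes the likelihood as much as the mutual information does.

\appendix
\section{Proofs}

We bound $\Phi_n(\hat f)$ from above by the convex duality for mixture likelihoods \citep{Lindsay}. We bound it from below by a density built from truncated likelihood ratios, a device from testing theory \citep{IS}. The last step in the critical case is a dilation identity in the manner of \citet{Poh}.

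\subsection{Preliminaries}

Constants $c,C>0$ may depend on anything that is held fixed, but not on $n$ or on the cell. Except in the proof of Theorem \ref{thm:collapse}, $n$ is taken large. We write $L=L_n$ and $\lambda=nh$, so that $\kappa_n=L/\lambda$, $L\to\infty$ and $\alpha\le e^{-(q-1)L}$.

Put $a=\sqrt D/2$ and $m_\theta=K_\theta(0)$. The density $K_\theta$ is even, and its support lies between $[-\frac12,\frac12]$ and $[-a,a]$. By Brunn's theorem on sections of convex bodies, $K_\theta^{1/d}$ is concave on its support. Some coordinate of $\theta$ has modulus at least $D^{-1/2}$. Hence $K_\theta$ is nonincreasing in $|x|$, and
\begin{equation}\label{eq:K}
D^{-1/2}\le m_\theta\le D^{1/2},\qquad K_\theta(x)\ge m_\theta(1-2|x|)^d\quad\text{for }|x|\le\tfrac12 .
\end{equation}
We have $g\in\calC$ and $\E[1/g(Z)]\le\sqrt D$. The function $\bar g=T\one_\Omega$ satisfies $cg\le\bar g\le C$. So $\log g(Z)$ and $\log\bar g(Z)$ have all moments.

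Let $B_j=\{z:|x_j(z)|\le a\}$. Each $z$ lies in at most $Ch^{-d}$ of these sets. For a function $F(\theta,x)$ put
\[
\langle F\rangle_b=\int\!\!\int_{-a}^aF(\theta,x)\,g(\theta,\theta\cdot b)\,dx\,Q(d\theta).
\]
Inside this bracket, functions of $(\theta,s)$ are evaluated at $s=\theta\cdot b$, and functions of a location are evaluated at $b$. The substitution $s=\theta\cdot b_j+hx$ gives
\begin{equation}\label{eq:slab}
n\int_{B_j}F(\theta,x_j(z))\,P(dz)=\lambda\big(\langle F\rangle_{b_j}+O(h\|F\|_\infty)\big).
\end{equation}

There is $\gamma>0$ such that, for all unit vectors $e$ and all $t>0$,
\begin{equation}\label{eq:small}
Q(|\theta\cdot e|\le t)\le Ct^\gamma .
\end{equation}
To see this, let $t$ be small, $R=t^{-1/(d+2)}$ and $e=(e_0,e')$. If $\|X\|\le R$ and $|\Theta\cdot e|\le t$, then $|X\cdot e|\le tR<\frac12$. This is impossible if $|e'|<1/(4R)$. Otherwise it confines the regressors to a slab of width at most $8tR^2$ within a ball of radius $R$. So the probability in \eqref{eq:small} is at most $CtR^{d+1}+CR^{-\eps_0}$.

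\begin{lem}\label{lem:id}
If $\int T^*(e^\chi)\,d\hat\mu-\E\chi(Z)-1\ge-o_P(1)$ for every $\chi\in\calC$, then $\hat\mu$ is consistent.
\end{lem}

\begin{proof}
Take $\chi=\pm t\chi_0$ with $\chi_0\in\calC$, $|\chi_0|\le1$ and $0<t<1$. From $e^\chi\le1+\chi+t^2$ we get $|\int T^*\chi_0\,d(\hat\mu-\mu_\beta)|\le t+o_P(1)$. As $t$ is arbitrary, it remains to show that every polynomial on $\Omega$ belongs to $T^*\calC$.

The map $p\mapsto\int p(\theta)(\theta\cdot b)^k\,Q(d\theta)$ sends the homogeneous polynomials of degree $k$ into themselves. If $p$ is in its kernel, then $p$ is $Q$-orthogonal to all monomials of degree $k$. Thus $\int p^2\,dQ=0$, and $p=0$ by Assumption \ref{as:X}. So the map is onto. Finally, $p(\theta)s^k$ agrees with an element of $\calC$ for $|s|\le\sqrt D$.
\end{proof}

\subsection{An upper bound for the likelihood}

\begin{lem}\label{lem:upper}
Let a measurable function $y(\theta,s)>0$ and numbers $t_j>0$ be deterministic. They may depend on $n$. Suppose that $t_jy\le H_n$, that $\kappa_n/t_j\le C$, and that $\delta_n=(H_n+\log_+\kappa_n+\log L)/L\to0$. Put
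\[
G_j=\frac1{t_j}\Big(\kappa_n+\frac1h\,\E\big[e^{t_jy(Z)K_\Theta(x_j(Z))}-1\big]\Big).
\]
There are random variables $y_i\in(0,y(Z_i)]$ with $n^{-1}\sum_i\log(y(Z_i)/y_i)=O_P(\delta_n)$, and $0\le\xi_n=O_P(\delta_n)$, such that
\begin{equation}\label{eq:lin}
\frac1n\sum_iy_iTf(Z_i)\le\sum_jw_jG_j+\xi_n\big(1+\alpha\calR(f)\big)
\end{equation}
for all step functions $f$ whose cell masses satisfy $\sum_jw_j\le1$. With $\rho(x)=x-1-\log x\ge0$ and the cell masses $\hat w_j$ of $\hat f$, it follows that
\begin{equation}\label{eq:U}
\Phi_n(\hat f)+\frac1n\sum_i\rho\big(y_iT\hat f(Z_i)\big)\le-\frac1n\sum_i\log y(Z_i)+\sum_j\hat w_jG_j-1+O_P(\delta_n).
\end{equation}
\end{lem}

\begin{proof}
Let $E_j=t_j\sum_iy(Z_i)K_{\Theta_i}(x_j(Z_i))-\lambda t_jG_j$. Independence and $1+x\le e^x$ give $\E e^{E_j}\le e^{-L}$. By \eqref{eq:Tf},
\[
\frac1n\sum_iy(Z_i)Tf(Z_i)=\sum_jw_jG_j+\sum_j\frac{w_jE_j}{\lambda t_j},\qquad\text{where}\quad\frac1{\lambda t_j}\le\frac CL .
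\]

Suppose first that $\alpha=e^{-(q-1)L}$, and take $y_i=y(Z_i)$. Let $q'=q/(q-1)$. Since $\E(E_j)_+^{q'}\le Ce^{-L}$ and $e^{-L/q'}=\alpha^{1/q}$, H\"older's inequality gives
\[
\sum_jw_j(E_j)_+\le\calR(f)^{1/q}\Big(h^D\sum_j(E_j)_+^{q'}\Big)^{1/q'}=O_P(1)\big(\alpha\calR(f)\big)^{1/q}.
\]
The factor $O_P(1)$ does not depend on $f$. This proves \eqref{eq:lin}.

Otherwise $L=d\log n$. Put $\Delta=\sqrt DH_n+d\log_+\kappa_n+2\log L$. Call a cell $j$ exceptional if $E_j>\Delta$. Call an index $i$ exceptional if $Z_i\in B_j$ for some exceptional $j$. Since $\E[e^{E_j}\mid Z_i]\le e^{\sqrt DH_n-L}$ and $1/\lambda\le\kappa_n$,
\[
\PP(i\text{ is exceptional})\le Ch^{-d}e^{\sqrt DH_n-L-\Delta}=C\lambda^{-d}e^{\sqrt DH_n-\Delta}\le C/L^2 .
\]
Set $y_i=y(Z_i)/n$ for exceptional $i$ and $y_i=y(Z_i)$ otherwise. Then $\E\log(y(Z_i)/y_i)\le C/L$. Replacing $y(Z_i)$ by $y_i$ increases no $E_j$, and it makes $E_j\le\sqrt DH_n\le\Delta$ for exceptional $j$. Hence \eqref{eq:lin} holds with $\xi_n=C\Delta/L$.

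For \eqref{eq:U}, write $\log T\hat f(Z_i)=-\log y_i+y_iT\hat f(Z_i)-1-\rho(y_iT\hat f(Z_i))$. With probability tending to one $\xi_n\le1$, and then the penalty in $\Phi_n$ absorbs $\xi_n\alpha\calR(\hat f)$.
\end{proof}

\subsection{A lower bound for the likelihood}

We first compare sums over the cells near a hyperplane with integrals.

\begin{lem}\label{lem:lattice}
Let $F(b,\theta,x)$ be measurable and zero unless $b\in\Omega$ and $|x|\le a$. Suppose that its modulus, its Lipschitz constant in $b\in\R^D$ and its total variation in $x$ are at most $M$. Put $\bar F_\theta(b)=\int F(b,\theta,x)\,dx$. Then
\[
\int\!\!\int\Big|h^d\sum_jF(b_j,\theta,x_j(\theta,s))-T\bar F_\theta(\theta,s)\Big|\,ds\,Q(d\theta)\le CMh^c,
\]
where $c,C>0$ do not depend on $F$.
\end{lem}

\begin{proof}
Extend the centres to an infinite lattice. For $t\in\R^D$ put
\[
\Sigma_t(s)=h^d\sum_jF\big(b_j+ht,\theta,x_j(\theta,s)-\theta\cdot t\big).
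\]
This is $\mathbb Z^D$-periodic in $t$. At most $Ch^{-D}$ terms are nonzero, so termwise comparison gives
\[
\|\Sigma_t-\Sigma_0\|_{L^1(ds)}\le CM(h|t|+|\theta\cdot t|).
\]
The average of $\Sigma_t$ over $t\in[0,1]^D$ equals $\int T[F(\cdot,\theta,x)](\theta,s-hx)\,dx$. This is within $CMh$ of $T\bar F_\theta$ in $L^1(ds)$.

Let $\gamma'=(D+1)/\gamma$ and $\delta=h^{1/(2+\gamma')}$. Since $D\ge2$, the pigeonhole principle gives $k_0\in\mathbb Z^D\setminus\{0\}$ with $|k_0|\le C/\delta$ and $|\theta\cdot k_0|\le\delta$. By \eqref{eq:small} and a union bound over $C\delta^{-D}$ vectors, $|\theta\cdot k_0|\ge\delta^{\gamma'}$ for $\theta$ outside a set of $Q$-measure at most $C\delta$. For such $\theta$ and any $t\in[0,1]^D$, some integer multiple $k$ of $k_0$ satisfies $|\theta\cdot(t-k)|\le\delta$ and $|k|\le C\delta^{-1-\gamma'}$. Thus
\[
\|\Sigma_t-\Sigma_0\|_{L^1}=\|\Sigma_{t-k}-\Sigma_0\|_{L^1}\le CM\delta .
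\]
For the remaining $\theta$, both functions in the statement have $L^1(ds)$ norm at most $CM$.
\end{proof}

A \emph{tilt of size} $H\ge1$ is a pair $(\varphi,r)$ with the following properties. The function $\varphi$ is a Lipschitz density on $\R^D$ that vanishes outside $\Omega$. The function $r(b,\theta,x)$, $|x|\le a$, is measurable and positive with $|\log r|\le H$. The Lipschitz constant of $\varphi r$ in $b$ and its total variation in $x$ are at most $e^H$. With $\calE(r)=r\log r-r+1\ge0$ we define
\[
\operatorname{cost}(\varphi,r)=\sup_{\varphi(b)>0}\langle\calE(r)\rangle_b,\qquad
p_{\varphi,r}(\theta,s)=T\Big[\varphi\int K_\theta(x)\,r(\cdot,\theta,x)\,dx\Big](\theta,s).
\]

\begin{lem}\label{lem:lower}
Let $\liminf\kappa_n>0$. Let $(\varphi,r_n)$ be deterministic tilts of size $H_n$, with $\varphi$ fixed. Suppose that
\[
\lambda\operatorname{cost}(\varphi,r_n)\le L-\Delta_n,\qquad
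\sup_b\lambda^2\langle r_n\rangle_b\,\langle r_n(\log r_n-u_n)^4\rangle_b\le\eps_n\Delta_n^4,
\]
where $\Delta_n/(H_n+\log L)\to\infty$, $|u_n|\le H_n$ and $\eps_n\to0$. Then
\[
\Phi_n(\hat f)\ge\E\log p_{\varphi,r_n}(Z)-O_P(\eps_n+1/L).
\]
\end{lem}

\begin{proof}
We drop the index from $r_n,H_n,\Delta_n$ and put $\Gamma=Le^H$. We have $\lambda\le CL$ and $\Delta\le L\le d\log n$. Hence $\Gamma=n^{o(1)}$ and $h\le n^{-1+o(1)}$. For every $c>0$, each of $h^c$, $n^{-c}$ and $e^{-c\Delta}$ is therefore eventually smaller than any fixed power of $1/\Gamma$.

\emph{Step 1: random weights.} Extend the sample to an i.i.d.\ sequence, and let $N$ be an independent Poisson variable with mean $n$. Then $\Pi=\{Z_1,\ldots,Z_N\}$ is a Poisson process with intensity $nP$. We use only the cells with $\varphi(b_j)>0$. Let $r_j(z)=r(b_j,\theta,x_j(z))$ on $B_j$ and $r_j=1$ elsewhere. Put
\[
N_j=\#(\Pi\cap B_j),\qquad \ell_j=\sum_{z\in\Pi}\log r_j(z)-n\int(r_j-1)\,dP,\qquad\nu_j=n\int_{B_j}r_j\,dP .
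\]
Under the probability measure $\PP_j=e^{\ell_j}\PP$, the process $\Pi$ is Poisson with intensity $nr_jP$. The most likely value of $N_j$ under $\PP_j$ is $k_j=\lfloor\nu_j\rfloor$. Its probability $\pi_j$ is at least $c/\Gamma$, because $\nu_j\le C\Gamma$. Define
\[
U_j=\frac{e^{\ell_j}}{\pi_j}\one\{N_j=k_j,\ \ell_j\le L-\tfrac\Delta2\},\qquad
W_j=\frac{e^{\ell_j}}{\pi_j}\one\{N_j=k_j+1,\ \ell_j\le L-\tfrac\Delta4\}.
\]
Both depend only on $\Pi\cap B_j$, have mean at most one, and are bounded by $C\Gamma e^{L-\Delta/4}$. Since $H\le\Delta/4$,
\begin{equation}\label{eq:add}
W_j(\Pi)\ge r_j(z)\,U_j(\Pi\setminus\{z\})\qquad\text{for }z\in\Pi\cap B_j .
\end{equation}

Under $\PP_j$ and given $N_j=k_j$, the variable $\ell_j$ is a constant plus a sum of $k_j$ i.i.d.\ terms. By \eqref{eq:slab}, its mean is $n\int\calE(r_j)\,dP+O(H)\le L-3\Delta/4$. Its fourth central moment is at most
\[
C\nu_j\,n\int_{B_j}r_j(\log r_j-u_n)^4\,dP\le C\eps_n\Delta^4+C/L .
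\]
Markov's inequality yields
\begin{equation}\label{eq:mean}
\E U_j=\PP_j(\ell_j\le L-\Delta/2\mid N_j=k_j)\ge1-\eps_n',\qquad\eps_n'=C(\eps_n+1/L).
\end{equation}

\emph{Step 2: covariances.} Let $R=\Gamma^{13/\gamma}$ and $|b_j-b_l|\ge Rh$. On $B_j\cap B_l$ we have $|\theta\cdot(b_j-b_l)|\le2ah$. So \eqref{eq:small} gives
\[
\nu_{jl}:=nP(B_j\cap B_l)\le C\lambda R^{-\gamma}\le C\Gamma^{-12}.
\]
Let $O$ be the event that $\Pi$ has no point in $B_j\cap B_l$. Given $O$, the variables $U_j$ and $U_l$ are independent. Hence $\E[U_jU_l\one_O]\le e^{\nu_{jl}}\,\E U_j\,\E U_l$. Changing the intensity to $nr_jr_lP$ gives
\[
\E[e^{\ell_j+\ell_l}\one_{O^c}]=e^{n\int(r_j-1)(r_l-1)\,dP}\Big(1-e^{-n\int_{B_j\cap B_l}r_jr_l\,dP}\Big)\le C\Gamma^2\nu_{jl}.
\]
Together with $\pi_j\pi_l\ge c\Gamma^{-2}$ this shows $\operatorname{Cov}(U_j,U_l)\le C\Gamma^{-8}$.

For each $j$ there are at most $CR^D$ closer cells $l$. For these we use $\E U_jU_l\le C\Gamma e^{L-\Delta/4}$. Note that $h^de^L\le\lambda^d\le C\Gamma^d$. So for numbers $0\le\omega_j\le Ch^d$ with $\sum_j\omega_j\le C$,
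\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_j\omega_jU_j\Big)\le C\Gamma^{-8}+CR^Dh^d\,\Gamma e^{L-\Delta/4}\le C\Gamma^{-8}.
\end{equation}
The same argument applies to the $W_j$.

\emph{Step 3: the competitor.} Let $f$ be the step function with value $\varphi(b_j)W_j+1/L$ on cell $j$. By \eqref{eq:var},
\[
1/L\le\int f\le1+O_P(1/L).
\]
The density $f/\int f$ is at most $C\Gamma^2e^{L-\Delta/4}$. Its penalty is therefore at most $(C\Gamma^2e^{-\Delta/4})^{q-1}\le1/L$. Thus
\[
\Phi_n(\hat f)\ge\frac1n\sum_{i\le n}\log Tf(Z_i)-O_P(1/L).
\]
We have $\bar g/L\le Tf\le Ce^L$ and $N-n=O_P(\sqrt n)$. So we may sum over $\Pi$ instead of $i\le n$, with an error $O_P(L/\sqrt n)$.

By \eqref{eq:Tf} and \eqref{eq:add}, $Tf(z)\ge p(z;\Pi\setminus\{z\})+\bar g(z)/L$ for $z\in\Pi$, where
\[
p(z;\Pi)=h^d\sum_j\varphi(b_j)K_\theta(x_j(z))\,r_j(z)\,U_j(\Pi).
\]
Put $\bar p=(1-\eps_n')p_{\varphi,r}$ and $\eta(z;\Pi)=(\bar p(z)-p(z;\Pi))_+$. For fixed $z$, \eqref{eq:var} bounds the variance of $p(z;\Pi)$ by $C\Gamma^{-6}$. With \eqref{eq:mean} and Lemma \ref{lem:lattice}, applied to $F=\varphi K_\theta r$, we obtain
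\[
\int\!\!\int\E\,\eta(\theta,s;\Pi)\,ds\,Q(d\theta)\le C\Gamma^{-3}+C\Gamma h^c\le C\Gamma^{-3}.
\]
For $z\in\Pi$,
\[
\log Tf(z)\ge\log\big(\bar p(z)+\bar g(z)/L\big)-L\,\eta(z;\Pi\setminus\{z\})/\bar g(z).
\]
Sum over $z\in\Pi$ and divide by $n$. The Mecke formula \citep[Chapter~4]{LP} states that $\E\sum_{z\in\Pi}\phi(z;\Pi\setminus\{z\})=n\int\E\phi(z;\Pi)\,P(dz)$ for $\phi\ge0$. Since $g\le C\bar g$, the second term contributes $O_P(L\Gamma^{-3})$. The first term has standard deviation $O(\Gamma/\sqrt n)$ and mean at least $\E\log p_{\varphi,r}(Z)+\log(1-\eps_n')$. This proves the lemma.
\end{proof}

\subsection{Proofs of Section \ref{sec:results}}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Let $B_\delta\subset\Omega$ be the $\delta$-neighbourhood of the observed hyperplanes, and let $f=\one_\Omega+\delta^{-1/q}\one_{B_\delta}$. As $\delta\to0$, we have $\int f\to1$, the penalty stays bounded, and every $Tf(Z_i)$ tends to infinity. This proves the first claim.

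Let $B$ be the union of the cells met by an observed hyperplane, so that $|B|\le Cnh$. We may assume $|B|\le\frac12$, as the bound is trivial otherwise. Put $w=\int_B\hat f$. By strict convexity of the penalty, $\hat f$ equals a constant $c_0\le2$ on $\Omega\setminus B$. Multiply $\hat f$ by $1-\eps$ on $B$ and spread the released mass evenly over $\Omega\setminus B$. The derivative of $\Phi_n$ at $\eps=0$ is
\[
-1+\alpha q\int_B\hat f^q-\alpha qc_0^{q-1}w\le0 .
\]
By H\"older's inequality, $w^q\le|B|^{q-1}\int_B\hat f^q\le C|B|^{q-1}/\alpha$. Finally, $\|\hat f-\one_\Omega\|_{L^1}\le2w+2|B|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (b) follows from Theorem \ref{thm:critical}, which is proved below. All arguments apply along subsequences, which gives the final assertion.

\emph{Part (a).} Fix $\chi\in\calC$ and $\eta>0$. Apply Lemma \ref{lem:upper} with $y=e^\chi/(g+\eta)$ and $t_j=\sqrt{\kappa_n}$. Uniformly in $j$,
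\[
G_j=T^*(yg)(b_j)+o(1)\le T^*(e^\chi)(b_j)+o(1).
\]
Hence \eqref{eq:U} gives
\[
\Phi_n(\hat f)\le\E\log(g(Z)+\eta)-\E\chi(Z)+\int T^*(e^\chi)\,d\hat\mu-1+o_P(1).
\]
The step function that equals the maximum of $f_\beta$ on each cell is bounded and has integral $1+O(h)$. Normalizing it shows $\Phi_n(\hat f)\ge\E\log g(Z)-o_P(1)$. Let $\eta\to0$ and apply Lemma \ref{lem:id}.

\emph{Part (c).} Put $u=\log\kappa_n$, so that $u\to\infty$ and $u^2=o(L)$. Define $y_\theta>0$ by
\[
y_\theta\Lambda_\theta'(y_\theta)=\int y_\theta K_\theta\,e^{y_\theta K_\theta}\,dx=\kappa_n,\qquad\text{and put}\quad\sigma_\theta=\int_{-a}^ae^{y_\theta K_\theta}\,dx .
\]
All estimates below are uniform in $\theta$. By \eqref{eq:K}, $ce^{wm_\theta}/(1+wm_\theta)\le\Lambda_\theta'(w)\le e^{wm_\theta}$ for $w\ge0$. Hence
\[
m_\theta y_\theta=u+O(\log u),\qquad\sigma_\theta\ge ce^{m_\theta y_\theta}/u .
\]
Under the density $e^{y_\theta K_\theta}/\sigma_\theta$ on $[-a,a]$, the event $y_\theta(m_\theta-K_\theta)>t$ thus has probability at most $Cue^{-t}$. It follows that
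\begin{equation}\label{eq:laplace}
\int_{-a}^a(y_\theta K_\theta-u)^4e^{y_\theta K_\theta}\,dx\le C\sigma_\theta\log^4u,\qquad
\sigma_\theta=\frac{\kappa_n}u\Big(1+O\Big(\frac{\log u}u\Big)\Big).
\end{equation}
The second relation comes from the first and the definition of $y_\theta$. Put $v_n=\E\log(\kappa_n/y_\Theta)$.

For the upper bound, fix $\chi\in\calC$ and $\eta>0$, and let $\psi=\chi-\log(g+\eta)\in\calC$. Apply Lemma \ref{lem:upper} with
\begin{equation}\label{eq:yc}
y(\theta,s)=\frac{y_\theta}{\kappa_n}\Big(1+\frac{\psi(\theta,s)}u\Big),\qquad t_j=\kappa_n .
\end{equation}
Here $H_n=O(u)$, so $\delta_n=o(1/u)$. We have $|e^{\psi y_\theta K_\theta/u}-e^\psi|\le C|y_\theta K_\theta-u|/u$ and $e^\psi g\le e^\chi$. So \eqref{eq:laplace} gives, uniformly in $j$,
\[
G_j\le1+\frac{T^*(e^\chi)(b_j)+o(1)}u .
\]
Also $-n^{-1}\sum_i\log y(Z_i)=v_n-\E\psi(Z)/u+o_P(1/u)$ by Chebyshev's inequality. Thus \eqref{eq:U} yields
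\begin{equation}\label{eq:C1}
u\big(\Phi_n(\hat f)-v_n\big)\le\E\log(g(Z)+\eta)-\E\chi(Z)+\int T^*(e^\chi)\,d\hat\mu+o_P(1).
\end{equation}

For the lower bound, fix $\eps>0$ and put $g_n=g+u^{-2}$. Define
\[
r(b,\theta,x)=\frac{\zeta(b)\,e^{y_\theta K_\theta(x)}}{g_n(\theta,\theta\cdot b)},\qquad
\log\zeta(b)=\frac{T^*(\log g_n)(b)+1-\eps}u .
\]
Then $\log g_n=O(\log u)$ and $\log\zeta=O(u^{-1}\log u)$, and $(f_\beta,r)$ is a tilt of size $Cu$. From $\calE\ge0$, $g\le g_n$ and \eqref{eq:laplace} we get
\begin{align*}
\langle\calE(r)\rangle_b&\le\zeta(b)\int\Big[\kappa_n+\sigma_\theta\big(\log\zeta(b)-\log g_n(\theta,\theta\cdot b)-1\big)\Big]Q(d\theta)+C\\
&=\zeta(b)\,\kappa_n\Big[1-\frac{T^*(\log g_n)(b)+1}u+O\Big(\frac{\log^2u}{u^2}\Big)\Big]
=\kappa_n\Big[1-\frac\eps u+O\Big(\frac{\log^2u}{u^2}\Big)\Big].
\end{align*}
So the cost condition of Lemma \ref{lem:lower} holds with $\Delta_n=\eps L/(2u)$. We have $\Delta_n/(u+\log L)\to\infty$ because $u^2=o(L)$. By \eqref{eq:laplace},
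\[
\lambda\langle r\rangle_b\le CL/u,\qquad\lambda\langle r(\log r-u)^4\rangle_b\le C(L/u)\log^4u .
\]
So the moment condition holds with $\eps_n=C(u/L)^2\log^4u=o(1/u)$.

Now $p_{f_\beta,r}=(\kappa_n/y_\theta)\,T(f_\beta\zeta)/g_n$, and $T(f_\beta\zeta)(Z)/g(Z)=\E[\zeta(\beta)\mid Z]$. Jensen's inequality gives
\[
\E\log p_{f_\beta,r}(Z)\ge v_n+\E\log\zeta(\beta)-\frac{\E[1/g(Z)]}{u^2}\ge v_n+\frac{\E\log g(Z)+1-\eps}u-\frac C{u^2}.
\]
As $\eps$ is arbitrary, Lemma \ref{lem:lower} shows
\begin{equation}\label{eq:C2}
u\big(\Phi_n(\hat f)-v_n\big)\ge\E\log g(Z)+1-o_P(1).
\end{equation}
Combine \eqref{eq:C1} and \eqref{eq:C2}, let $\eta\to0$, and apply Lemma \ref{lem:id}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Let $\calP$ be the set of all $p_{\varphi,r}$, where $(\varphi,r)$ is a tilt of any finite size with cost less than $\kappa$. Put
\[
v^-=\sup_{p\in\calP}\E\log p(Z),\qquad v^+=\inf_{y\in\calY}\Big\{-\E\log y(Z)+\sup_{b\in\Omega}M_b(y)-1\Big\}.
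\]

\emph{Step 1: the two bounds.} Fix $y\in\calY$ and $\bar t\ge1$. The ratio $A_b(ty)/t$ is nondecreasing in $t$, and $\kappa/t\to\infty$ as $t\to0$. So for some $c=c(y)>0$, restricting $t$ to $[c,\bar t]$ changes $M_b(y)$ by at most $\kappa/\bar t$. Hence $M_b(y)$ is continuous in $b$. As an infimum of continuous affine functionals, $V_\kappa$ is concave and upper semi-continuous. Apply Lemma \ref{lem:upper} with the best $t_j\in[c,\bar t]$ for $b=b_j$. Since $\bar t$ is arbitrary,
\begin{equation}\label{eq:B1}
\Phi_n(\hat f)\le-\E\log y(Z)+\int M_b(y)\,\hat\mu(db)-1+o_P(1).
\end{equation}
Lemma \ref{lem:lower} applies to each fixed tilt with cost less than $\kappa$, with $\Delta_n=cL$, $u_n=0$ and $\eps_n=O(L^{-2})$. Thus $\Phi_n(\hat f)\ge v^--o_P(1)$, and $v^-\le v^+<\infty$.

\emph{Step 2: $v^+\le v^-$.} The set $\calP$ contains $g$, by the choice $(f_\beta,1)$. It is convex: take convex combinations of $(\varphi,\varphi r)$ and use the convexity of $\calE$. For bounded measurable $y$,
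\begin{equation}\label{eq:pair}
\E[y(Z)p_{\varphi,r}(Z)]=\int\varphi(b)\,\langle yK_\theta r\rangle_b\,db .
\end{equation}
Since $r\le\calE(r)+e-1$, this gives $\E p(Z)\le C$ on $\calP$.

Fix $\eps\in(0,1)$. We use the minimax theorem of \citet{Fan}: if a real function is convex and lower semi-continuous in a variable from a compact convex set, and concave in a variable from a convex set, then $\min\sup=\sup\min$. Apply it to $\E[-\log y+yp]-1$, with $p\in\calP$ and $y$ in the weakly compact set $\{\eps\le y\le1/\eps\}\subset L^2(P)$. For given $p$, the choice $y=\max\{\eps,1/(p+\eps)\}$ gives at most $\E[\log(p+\eps)+\eps p]$. Moreover,
\[
p+\eps\le(p+\sqrt\eps\,g)(1+\sqrt\eps/g),\qquad\frac{p+\sqrt\eps\,g}{1+\sqrt\eps}\in\calP .
\]
So there is a Borel function $y$ with values in $[\eps,1/\eps]$ such that
\begin{equation}\label{eq:fan}
-\E\log y(Z)+\sup_{p\in\calP}\E[y(Z)p(Z)]-1\le v^-+C\sqrt\eps,
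\end{equation}
where $C$ does not depend on $\eps$.

We now smooth $y$. Take a smooth density $\varphi_*$ supported in $\Omega$, and for $0<\delta<1$ put
\[
y_\delta(\theta,s)=\int y\big(\theta,(1-\delta)s+\delta\,\theta\cdot b'\big)\varphi_*(b')\,db' .
\]
Then $y_\delta\in\calY$. As $\delta\to0$, $y_\delta(\theta,\cdot)\to y(\theta,\cdot)$ locally in $L^1$, so $\E\log y_\delta(Z)\to\E\log y(Z)$.

Fix $b\in\Omega$, and let $\varphi_b$ be the image of $\varphi_*$ under $b'\mapsto(1-\delta)b+\delta b'$. It is supported in $\Omega$, within $C\delta$ of $b$, and $y_\delta(\theta,\theta\cdot b)=\int y(\theta,\theta\cdot b')\varphi_b(b')\,db'$. Let $r(\theta,x)=\exp\{ty_\delta(\theta,\theta\cdot b)K_\theta(x)\}$, where $t$ is the largest number in $(0,\bar t]$ with $\langle\calE(r)\rangle_b\le\kappa$. Either $t=\bar t$ or $\langle\calE(r)\rangle_b=\kappa$. Therefore
\[
M_b(y_\delta)\le\frac{\kappa+A_b(ty_\delta)}t=\langle y_\delta K_\theta r\rangle_b+\frac{\kappa-\langle\calE(r)\rangle_b}t\le\langle y_\delta K_\theta r\rangle_b+\frac\kappa{\bar t}.
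\]
Put $\tilde r=(1-\sqrt\delta)r+\sqrt\delta$. The next constants depend on $\eps$ and $\bar t$, but not on $b$ or $\delta$. Since $g\in\calC$, the tilt $(\varphi_b,\tilde r)$ has cost at most $(1-\sqrt\delta)\kappa+C\delta$, which is less than $\kappa$ for small $\delta$. By \eqref{eq:pair}, $\E[yp_{\varphi_b,\tilde r}]=\langle y_\delta K_\theta r\rangle_b+O(\sqrt\delta)$. Hence
\[
\sup_bM_b(y_\delta)\le\sup_{p\in\calP}\E[y(Z)p(Z)]+\kappa/\bar t+C\sqrt\delta .
\]
Insert this in \eqref{eq:fan}. Letting $\delta\to0$, then $\bar t\to\infty$, then $\eps\to0$ gives $v^+\le v^-$.

\emph{Step 3: the limit.} Write $v=v^+=v^-$. By Step 1, $\Phi_n(\hat f)\to v$ in probability. Clearly $V_\kappa\le v$. If $V_\kappa(\mu)<v$, then \eqref{eq:B1} with a suitable $y$ gives a neighbourhood of $\mu$ that contains $\hat\mu$ with probability tending to zero. The probability measures on $\Omega$ form a compact set. A finite covering therefore shows that $\max V_\kappa=v$ and that $d_W(\hat\mu,\calM_\kappa)\to0$ in probability.

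\emph{Step 4: a dual minimizer.} From now on suppose, for a contradiction, that $V_\kappa(\mu_\beta)=v$. For measurable $y(\theta,s)\ge0$ and $\tau(b)\ge0$ put
\[
M(b;y,\tau)=\kappa\tau(b)+\tau(b)A_b\big(y/\tau(b)\big),\qquad J(y,\tau)=-\E\log y(Z)+\E M(\beta;y,\tau)-1 .
\]
We read $J$ as the expectation of $-\log y+\kappa\tau+g\tau\Lambda_\Theta(y/\tau)-1$. At $\tau=0$ we set $\tau\Lambda_\theta(y/\tau)=\infty$ if $y>0$, and $0$ if $y=0$. The integrand is jointly convex and lower semi-continuous in $(y,\tau)$. Since $\Lambda_\theta(w)\ge w$, it is at least $\log g$, which is integrable.

We claim that $J\ge v$. This holds for $y\in\calY$, since $M(b;y,\tau)\ge M_b(y)$ and $V_\kappa(\mu_\beta)=v$. Smoothing $y$ and dominated convergence extend it to $\eps\le y\le C$ and $\tau\ge\eps$. Monotone convergence removes the upper bound on $y$. Convexity, applied to $(1-\eps)(y,\tau)+\eps(1,1)$, removes the lower bounds.

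Since $M_b(cy)=cM_b(y)$ for $c>0$, there are $y_k\in\calY$ with
\begin{equation}\label{eq:yk}
\sup_bM_b(y_k)=1,\qquad-\E\log y_k(Z)\to v .
\end{equation}
Choose measurable $\tau_k>0$ with $M(b;y_k,\tau_k)\le1+1/k$. Then $\tau_k\le2/\kappa$ and $\E[g(Z)y_k(Z)]\le2$. By the theorem of \citet{Komlos}, an $L^1$-bounded sequence of random vectors has a subsequence whose Ces\`aro means converge almost surely to a finite limit. Apply it to $(g(Z)y_k(Z),\tau_k(\beta))$, and call the limit $(g(Z)y(Z),\tau(\beta))$. Convexity and Fatou's lemma give $J(y,\tau)\le v$ and $M(\beta;y,\tau)\le1$ almost surely. Thus $(y,\tau)$ minimizes $J$. In particular, $y(Z)>0$ and $\tau(\beta)>0$ almost surely.

\emph{Step 5: first order conditions.} Put
\[
\Xi=g(Z)\,y(Z)\,\Lambda_\Theta'\big(y(Z)/\tau(\beta)\big).
\]
Multiply $y$ by $1-\eps$ on an arbitrary measurable set, and let $\eps\downarrow0$. Minimality and monotone convergence of the difference quotients give $\E[\Xi\mid Z]\le1$. As $\Lambda_\theta'\ge1$, this implies $y(Z)\le1/g(Z)$.

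If $f_\beta(b)>0$, then $\inf_\theta g(\theta,\theta\cdot b)>0$. So for $\mu_\beta$-almost every $b$, the function $t\mapsto\kappa t+tA_b(y/t)$ is finite and smooth on $(0,\infty)$. For almost every $b$ it is minimal at $t=\tau(b)$, since otherwise we could lower $J$. Setting its derivative to zero gives $M(\beta;y,\tau)=\E[\Xi\mid\beta]$.

Finally, minimality of $J(cy,c\tau)$ at $c=1$ gives $\E M(\beta;y,\tau)=1$. Both $\E[\Xi\mid\beta]$ and $\E[\Xi\mid Z]$ are therefore at most one and have mean one. We conclude that, almost surely,
\begin{equation}\label{eq:foc}
M(\beta;y,\tau)=\E[\Xi\mid\beta]=\E[\Xi\mid Z]=1 .
\end{equation}

\emph{Step 6: $\tau$ is locally constant.} The function $\tau$ is bounded, and \eqref{eq:foc} gives
\[
\E\operatorname{Cov}\big(\Xi,\tau(\beta)\mid Z\big)=\E[\Xi\,\tau(\beta)]-\E\tau(\beta)=0 .
\]
Given $Z$, the variable $\Xi$ is a strictly decreasing function of $\tau(\beta)$. The conditional covariance is thus negative unless $\tau(\beta)$ is conditionally constant. So $\tau(\beta)$ is almost surely a function of $Z$, and $\Xi=1$ almost surely.

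It follows that, for $Q$-almost every $\theta$, $\tau(b)$ agrees almost everywhere on the open set $\{f_\beta>0\}$ with a function of $\theta\cdot b$. Its distributional derivatives in the directions orthogonal to $\theta$ vanish there. Using two linearly independent $\theta$, we see that $\tau$ is almost everywhere constant on each component of $\{f_\beta>0\}$.

Let $\tau_1$ be one of these constants, and let $\Omega_1$ be the union of the components on which it is taken. The function $f_1=f_\beta\one_{\Omega_1}$ is Lipschitz. Put $g_1=Tf_1$. Then $g_1(Z)/g(Z)=\PP(\beta\in\Omega_1\mid Z)\in\{0,1\}$. Hence $g(Z)=g_1(Z)$ almost surely on $\{\beta\in\Omega_1\}$.

\emph{Step 7: the dilation identity.} For $x>0$ let $w>0$ solve $\tau_1x\,w\Lambda_\theta'(w)=1$, and set
\[
\Psi_\theta(x)=\frac{\Lambda_\theta(w)}{w\Lambda_\theta'(w)},\qquad\Psi_\theta(0)=0 .
\]
The power series of $\Lambda_\theta$ has no constant term, and all its other coefficients are positive. So $w\Lambda_\theta'(w)/\Lambda_\theta(w)$ increases strictly from $1$ to $\infty$. Hence $\Psi_\theta$ is bounded, continuous and strictly increasing.

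On $\{\beta\in\Omega_1\}$, the identity $\Xi=1$ says that $w=y(Z)/\tau_1$ is the solution for $x=g_1(Z)$. Thus $M(\beta;y,\tau)=1$ becomes
\[
\int\Psi_\theta\big(g_1(\theta,\theta\cdot b)\big)\,Q(d\theta)=1-\kappa\tau_1\qquad\text{for almost all }b\in\Omega_1 .
\]
Multiply this by $\operatorname{div}(bf_1(b))$ and integrate over $b$. The multiplier vanishes almost everywhere outside $\Omega_1$, it has integral zero, and its Radon transform is $\partial_s(sg_1)$. An integration by parts in $s$ gives
\begin{align*}
0&=\int\!\!\int\Psi_\theta(g_1)\,\partial_s(sg_1)\,ds\,Q(d\theta)\\
&=\int\!\!\int\Big(g_1\Psi_\theta(g_1)-\int_0^{g_1}\Psi_\theta(x)\,dx\Big)ds\,Q(d\theta).
\end{align*}
The last integrand is positive wherever $g_1>0$. This contradiction shows $\mu_\beta\notin\calM_\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overfit}]
In case (c), take $y$ from \eqref{eq:yc} with $\chi=0$ and $\eta=1$. The right side of \eqref{eq:U} is at most $v_n+o_P(1)$, while $\Phi_n(\hat f)\ge v_n-o_P(1)$ by \eqref{eq:C2}. Since $v_n=\log(\kappa_n/u)+O(1)$, this gives the value of $\Phi_n(\hat f)$. It also gives $n^{-1}\sum_i\rho(y_iT\hat f(Z_i))=o_P(1)$. Moreover, $n^{-1}\sum_i\log(y(Z_i)/y_i)=o_P(1)$. All these summands are nonnegative, and $y(Z_i)=(1+o(1))\,u/(\kappa_nm_{\Theta_i})$ uniformly in $i$. The statement on the fitted values follows.

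For the $L^1$ distance, let $f^\circ=\min\{\hat f,\|f_\beta\|_\infty\}$. It has cell masses $w_j^\circ\le Ch^D$ and total mass $w^\circ$. Since $\|\hat f-f_\beta\|_{L^1}\ge2-2w^\circ$, it suffices to show $w^\circ=o_P(1)$. Apply \eqref{eq:lin} only to $\hat f-f^\circ$, and use \eqref{eq:Tf} for $f^\circ$. Then \eqref{eq:U} holds with $\sum_j\hat w_jG_j$ replaced by
\[
\sum_j(\hat w_j-w_j^\circ)G_j+\sum_jw_j^\circ G_j^\circ,\qquad G_j^\circ=\frac1\lambda\sum_iy(Z_i)K_{\Theta_i}(x_j(Z_i)).
\]
In case (c) we have $G_j\ge1$ and $\E G_j^\circ\le Cu/\kappa_n\to0$. So $\Phi_n(\hat f)\le v_n-w^\circ+o_P(1)$, and $w^\circ=o_P(1)$.

In case (b), choose $c_1>0$ with $\langle\calE(1+c_1)\rangle_b\le\kappa$ for all $b$. The inequality $rx\le\calE(r)+e^x-1$, with $r=1+c_1$ and $x=tyK_\theta$, gives $M_b(y)\ge(1+c_1)T^*(yg)(b)$ for all $y\in\calY$. Take $y=y_k$ from \eqref{eq:yk}. Then $G_j^\circ$ has mean at most $1/(1+c_1)+o(1)$ and variance $O(1/\lambda)=o(1)$. As in \eqref{eq:B1} we obtain
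\[
\Phi_n(\hat f)\le-\E\log y_k(Z)-\frac{c_1}{1+c_1}\,w^\circ+o_P(1).
\]
Since $\Phi_n(\hat f)\to v$ in probability and $k$ is arbitrary, $w^\circ=o_P(1)$.
\end{proof}

\end{document}
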